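# Recovery of Sparse Signals in Gaussian Noise: Minimax Risk under Mutual Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a $k$-sparse signal in $\mathbb R^n$ under Gaussian noise of known variance $\sigma^2$. The measurement matrix has unit columns and coherence at most $\mu$, with $\Delta=1-(2k-1)\mu>0$. The known bounds on the squared error contain a factor $\Delta^{-2}$ or $\Delta^{-1}$. We show that every such matrix has minimax risk $(2+o(1))\sigma^2k\log(n/k)$, the same as an orthogonal matrix, provided that $n/k\to\infty$, $k\Delta/\log n\to\infty$ and $\log(1/\Delta)=o(\log(n/k))$. This extends to a class of approximately sparse signals. For every $\Delta>0$ the risk is $O(\sigma^2(k+1/\Delta)\log n)$, which is the right order for the worst matrix when $\log(n/k)\asymp\log n$ and $n\ge4k$. In contrast, for $k\ge2$ and large $n\ge k^2/\Delta^4$, both $\ell_2$-constrained $\ell_1$-minimization and the Dantzig selector can lose the full factor $\Delta^{-2}$ under every tuning. Our estimators are not claimed to be computationally efficient.

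## 1. Introduction

A basic task in compressed sensing is to estimate a vector $w\in\mathbb R^n$ with at most $k$ nonzero entries from

$$y=Aw+z.\tag{1}$$

The matrix $A\in\mathbb R^{m\times n}$ is known, its columns $A_1,\dots,A_n$ have unit length, and $m$ may be much smaller than $n$. In this paper $z\sim N(0,\sigma^2I_m)$, with $\sigma$ known.

Two standard estimators are constrained $\ell_1$-minimization and the Dantzig selector [1]:

$$(P_1)\quad \min\{\|x\|_1:\|y-Ax\|_2\le\varepsilon\},\qquad (P_2)\quad \min\{\|x\|_1:\|A^T(y-Ax)\|_\infty\le\varepsilon\}.$$

They are often analyzed under the mutual incoherence condition

$$\max_{i\ne j}|\langle A_i,A_j\rangle|\le\mu,\qquad \Delta:=1-(2k-1)\mu>0.\tag{2}$$

Without noise, (2) gives exact recovery [2–4]. Donoho et al. [5] proved stability under a stronger condition. Cai et al. [6] proved stability under (2) itself and showed that (2) cannot be relaxed. For Gaussian noise they obtained, with high probability,

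$$\|\widehat w-w\|_2^2\le \frac{C\log n}{\Delta^2}\Big(\sigma^2+\sum_j\min\{w_j^2,\sigma^2\}\Big)\tag{3}$$

for the Dantzig selector; see also [7]. Wang and Su [8], whose paper is our starting point, gave further bounded-noise estimates with the same denominator and noted that they carry over to Gaussian noise. The usual analysis of least squares over all supports [9, 10] gives squared error $O(\sigma^2k\log(n/k)/\Delta)$.

For an orthogonal matrix the minimax risk is known exactly [11, 12]. As $n/k\to\infty$, it is

$$(2+o(1))\sigma^2k\log(n/k).\tag{4}$$

The same constant has been obtained for Gaussian random matrices [13] and under restricted isometry constants tending to zero [14]. In these settings $A$ is asymptotically an isometry on sparse vectors. Under (2), it can shrink the squared length of a $2k$-sparse vector by the factor $\Delta$. Kotekal and Gao [15] determined the minimax rate near an identifiability threshold in one particular model, that of equicorrelated observations.

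We ask how much of the dependence on $\Delta$ is necessary under Gaussian noise, and obtain three answers.

1. Formula (4) holds for every matrix satisfying (2), provided that $k\Delta/\log n\to\infty$ and $\log(1/\Delta)=o(\log(n/k))$. For fixed $\Delta$, only $\log n\ll k\ll n$ is needed.
2. For every $\Delta>0$, another estimator satisfies (3) with $\Delta^{-2}$ replaced by $1+1/(k\Delta)$. The resulting order $\sigma^2(k+1/\Delta)\log n$ is optimal for the worst matrix when $\log(n/k)\asymp\log n$ and $n\ge4k$.
3. For $(P_1)$ and $(P_2)$, the factor $\Delta^{-2}$ is necessary when $k\ge2$ and $n\ge k^2/\Delta^4$ is large.

The upper bounds exploit the fact that the interference between columns is described by a small family of sign vectors. Gaussian noise has small correlation with all of them at once, while bounded noise need not.

Section 2 contains the notation, an elementary inequality and a counting bound. The results for sparse signals are stated in Section 3, and those for approximately sparse signals in Section 4. Section 5 contains their proofs.

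## 2. Preliminaries

We assume throughout that $n\ge2k$ and that $A$ has unit columns and satisfies (2). In particular, $k\mu<1$ and $\Delta\le1$. Write $G=A^TA$ and $H=G-I$. The vector $x_F$ agrees with $x$ on $F$ and vanishes elsewhere. The set of $k$-sparse vectors is $\Sigma_k$, and

$$R(A,\Theta)=\inf_{\widehat w}\sup_{w\in\Theta}\mathbb E\|\widehat w-w\|_2^2.$$

Estimators may depend on $A,k,\mu,\sigma$. Constants implicit in $O(\cdot)$ are absolute.

By Gershgorin's theorem, a vector $x$ with at most $f\ge1$ nonzero entries satisfies

$$\big|\|Ax\|_2^2-\|x\|_2^2\big|\le(f-1)\mu\|x\|_2^2.\tag{5}$$

For $1\le f\le2k$ we have $1-(f-1)\mu=\Delta+(2k-f)\mu\ge(2k-f)/(2k)$. Hence an integer vector $x$ with exactly $f\le2k$ nonzero entries satisfies

$$\min\{f,2k-f\}\le2\|Ax\|_2^2.\tag{6}$$

Both of our upper bounds use the following inequality.

**Proposition 1.** *Let $h\in\mathbb R^n$ and $t>0$. Let $F$ be a set of $f\le2k$ indices on which $|h_j|\ge t$, and put $s=\operatorname{sgn}(h_F)$. Then*

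$$\langle As,Ah\rangle\ge t\|As\|_2^2+\big(\Delta+(2k-f)\mu\big)\big(\|h_F\|_1-tf\big)-\mu f\|h_{F^c}\|_1.$$

*Proof.* For $j\in F$ put $d_j=s_j(Gs)_j$. Then $d_j\ge\Delta+(2k-f)\mu$ and $\sum_Fd_j=\|As\|_2^2$. Moreover,

$$\sum_{j\in F}h_j(Gs)_j=t\sum_{j\in F}d_j+\sum_{j\in F}(|h_j|-t)d_j.$$

For $j\notin F$ use $|(Gs)_j|\le\mu f$. ∎

For a set $S$ of $k$ indices, let $\mathcal S(S)$ consist of the vectors in $\{-1,0,1\}^n$ with at most $k$ nonzero entries outside $S$. Few of these have a short image under $A$.

**Proposition 2.** *For every integer $q\ge1$, at most $(3n)^{600q}$ vectors $s\in\mathcal S(S)$ satisfy $\|As\|_2^2\le q$.*

*Proof.* Changing at most $r$ entries of a given sign vector produces at most $(3n)^r$ sign vectors. This settles the case $k\le290q$, so assume $k>290q$.

By (6), a vector being counted has $f\le2q$ or $f\ge2k-2q$ nonzero entries. Call it *long* in the second case. A long vector has at least $k-2q$ nonzero entries in $S$ and at least $k-2q$ outside $S$. In the identity

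$$\|As\|_2^2=f\big(1-(f-1)\mu\big)+\sum_{\substack{i,j\in\operatorname{supp}s\\ i\ne j}}(\mu+s_is_jG_{ij})\tag{7}$$

every term is nonnegative. If a long vector exists, the first term gives $1-(f-1)\mu\le1/2$, so $\mu\ge1/(4k)$.

Let $s,s'$ be long, with supports $U,U'$ outside $S$. Let $P$ and $N$ be the subsets of $S$ on which $s_is_i'$ equals $1$ and $-1$, respectively. Then $|P|+|N|\ge k-4q$. For $i\in P$ and $j\in N$, the terms of (7) for $s$ and for $s'$ add up to $2\mu$. Thus $4\mu|P||N|\le2q$, and so $|P||N|\le2kq$.

Replace $s'$ by $-s'$ if necessary, so that $|P|\ge k/4$. Then $|N|\le8q$, and $s,s'$ differ in at most $12q$ positions of $S$. By (5), the vector $d=(s-s')_{S^c}$ satisfies

$$\|Ad\|_2\le2\sqrt q+\sqrt{96q}\le12\sqrt q.$$

It has at most $2k-|U\cap U'|$ nonzero entries. If $|U\cap U'|>288q$, then (6) shows that it has at most $288q$. In that case $s$ and $s'$ differ in at most $300q$ positions.

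Take a maximal family of long vectors whose sets $U$ have pairwise intersections of size at most $288q$. Each $U$ contains a subset of size $288q+1$, and no two members share one. So the family has at most $n^{288q+1}$ members. Up to sign, every long vector differs from a member in at most $300q$ positions. The total count is at most

$$(3n)^{2q}+2n^{288q+1}(3n)^{300q}\le(3n)^{600q}.\qquad∎$$

## 3. Recovery of $k$-Sparse Signals

Our main result determines the minimax risk, including its leading constant, for each individual matrix.

**Theorem 3.** *For every $\gamma\in(0,1)$ there are $c,C>0$, depending only on $\gamma$, with the following property. If $A$ satisfies (2) and*

$$\Delta\ge C\max\Big\{\frac{\log n}{k},\ \Big(\frac kn\Big)^c\Big\},\tag{8}$$

*then*

$$(2-\gamma)\sigma^2k\log(n/k)\le R(A,\Sigma_k)\le(2+\gamma)\sigma^2k\log(n/k).\tag{9}$$

The next theorem needs no lower bound on $k$ or $\Delta$.

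**Theorem 4.** *Let $A$ satisfy (2), and put*

$$\beta=500\,\sigma\sqrt{\Big(1+\frac1{k\Delta}\Big)\log(3n)}.$$

*There is an estimator such that, for every $w\in\Sigma_k$, with probability at least $1-n^{-10}$,*

$$|\widehat w_j-w_j|\le\min\{|w_j|,2\beta\}\quad\text{for all }j.\tag{10}$$

*It also satisfies $\mathbb E\|\widehat w-w\|_2^2=O\big(\sigma^2(k+1/\Delta)\log n\big)$.*

Squaring and summing (10) gives (3) with $1+1/(k\Delta)$ in place of $\Delta^{-2}$. Both terms in the risk bound are needed.

**Theorem 5.** *Let $n\ge4k$ and $0\le\mu<1/(2k-1)$. Some $n\times n$ matrix satisfying (2) has*

$$R(A,\Sigma_k)\ge\frac{\sigma^2}{128}\Big(k+\frac1\Delta\Big)\log(n/k).$$

We now show that tuning cannot remove the factor $\Delta^{-2}$ for the $\ell_1$ methods.

**Theorem 6.** *Let $k\ge2$ and $0\le\mu<1/(2k-1)$. Suppose that $n\ge k^2/\Delta^4$ and that $n$ exceeds an absolute constant. There are an $n\times n$ matrix satisfying (2) and a signal $w\in\Sigma_k$ for which the following holds with probability at least $1/2$. For all $\varepsilon\ge0$, every solution $\widehat w$ of $(P_1)$ or $(P_2)$ satisfies*

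$$\|\widehat w-w\|_2^2\ge\frac{\sigma^2k\log n}{16\Delta^2}.$$

*Remark 7.* Theorems 3 and 4 cannot be derived from the restricted isometry bound that (2) implies. Let $G$ consist of $2\times2$ blocks with off-diagonal entry $1-\Delta$. Its spectrum lies in $[\Delta,2-\Delta]$, yet the risk is at least $\lfloor k/2\rfloor\sigma^2/\Delta$, even on a known support made of whole blocks.

They also cannot be derived by treating the noise as bounded. On $2k$ columns with all inner products $-\mu$, a constant vector $h$ is a difference of two $k$-sparse vectors and satisfies $Gh=\Delta h$. If we know only that $\|A^Tz\|_\infty\le\varepsilon$, every method therefore has worst-case squared error at least of order $k\varepsilon^2/\Delta^2$.

By Theorem 5, the term $(\log n)/k$ in (8) cannot be lowered by more than a logarithmic factor. We do not determine the leading constant when (8) fails. We also leave open whether the bounds of Theorems 3 and 4 can be attained in polynomial time.

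## 4. Recovery of Approximately $k$-Sparse Signals

Put $\lambda=\sigma\sqrt{2\log(n/k)}$ and

$$\Theta_k=\Big\{w\in\mathbb R^n:\ \sum_j\min\{|w_j|/\lambda,1\}\le k\Big\}.$$

Let $w_{-\max(f)}$ denote $w$ with its $f$ largest entries in absolute value set to zero. Then $w\in\Theta_k$ exactly when $f+\|w_{-\max(f)}\|_1/\lambda\le k$ for some $f\ge0$. The class contains $\Sigma_k$ and the balls

$$B_p=\{w:\|w\|_p^p\le k\lambda^p\},\qquad 0<p\le1.$$

**Theorem 8.** *The constants in Theorem 3 can be chosen so that, under (2) and (8), one estimator satisfies*

$$\sup_{w\in\Theta_k}\mathbb E\|\widehat w-w\|_2^2\le(2+\gamma)\sigma^2k\log(n/k).$$

*Moreover, (9) holds with $\Sigma_k$ replaced by $\Theta_k$ or by any $B_p$ with $0<p\le1$.*

*Remark 9.* We do not use the bounds for nonsparse signals in [8, Theorems 5–7]. Their proofs invoke an inequality derived for exactly sparse signals, and the bounds fail as stated. Take the $11$ vertices of a regular simplex as columns, with $k=1$, $w=(1,\dots,1)$ and no noise. Then $y=0$ and the error is $\sqrt{11}$, which exceeds the stated bound $20\sqrt2/9$.

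## 5. The Proofs of the Theorems

By scaling we take $\sigma=1$. We use three standard facts.

**(A)** If $X\sim N(0,v)$ and $t\ge0$, then $\mathbb E(|X|-t)_+^2\le ve^{-t^2/(2v)}$. If $\psi$ is $b$-Lipschitz, then $\mathbb P(\psi(z)>\mathbb E\psi(z)+t)\le e^{-t^2/(2b^2)}$.

**(B)** Let $K$ be a closed symmetric convex neighborhood of $0$, and write $\|u\|_K=\inf\{t>0:u\in tK\}$. If $\mathbb P(z\notin K)\le p\le1/10$, then Borell's lemma [16] gives $\mathbb P(z\notin tK)\le p\,3^{1-t}$ for $t\ge1$. Consequently,

$$\mathbb E\max\{1,\|z\|_K\}^2\le1+5p.$$

**(C)** Let $X\subset\mathbb R^n$ and $\rho:X\to[0,\infty)$ satisfy $\|x-x'\|_2^2\le\rho(x)+\rho(x')$ for all $x,x'\in X$. Then some $v$ satisfies $\|v-x\|_2^2\le\rho(x)$ for all $x\in X$.

This is a weighted form of Jung's theorem. By compactness of balls, it suffices to treat finite $X$. Let $\pi$ range over probability measures on $X$, and let $x,x'$ be independent with law $\pi$. The minimax theorem gives

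$$\min_v\max_\pi\mathbb E\big(\|v-x\|_2^2-\rho(x)\big)=\max_\pi\Big(\tfrac12\mathbb E\|x-x'\|_2^2-\mathbb E\rho(x)\Big)\le0.$$

**Proof of Theorems 3 and 8.** We test the residual of each candidate signal, show that candidates passing the tests are close to each other, and take their center. Estimation through tests is classical, as is the use of a Chebyshev center; see [17, 18].

Fix $\theta>0$, small in terms of $\gamma$. Take $c=\theta^2$, and take $C$ large in terms of $\theta$. Put

$$L=\log(n/k),\qquad\eta=\theta^4k\Delta.$$

Condition (8) makes $k$ and $L$ as large as we wish in terms of $\theta$. It also gives

$$ke^{-\theta^2L}\le\frac{\eta}{C\theta^4},\qquad \eta L\ge\frac{C\theta^4}{64}\log^2n.\tag{11}$$

For the second inequality, use $L\ge\frac12\log n$ if $k\le\sqrt n$, and $k\Delta\ge Cn^{1/4}$ otherwise.

*Step 1: the tests.* Let $\ell=\lceil18\theta^{-2}\log(4n)\rceil$. Let $\mathcal N$ consist of the vectors

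$$\frac{3k}{\ell}H(b_1+\dots+b_\ell),\qquad b_i\in\{0,\pm e_1,\dots,\pm e_n\}.$$

Then $\log|\mathcal N|=O(\theta^{-2}\log^2n)$, and

$$\|h\|_1\le3k\quad\Longrightarrow\quad\|Hh-\nu\|_\infty\le\theta\ \text{ for some }\nu\in\mathcal N.\tag{12}$$

This is Maurey's sampling argument [19]. Draw the $b_i$ independently with mean $h/(3k)$. The entries of $3kHb_i$ lie in $[-3,3]$, so by Hoeffding's inequality each coordinate fails with probability at most $1/(2n)$.

For $\nu\in\mathcal N$, let $E_\nu=\{j:|\nu_j|\ge6\theta\}$, truncated to its first $\lceil4k/\theta\rceil$ elements if it is larger. Let $\phi_\nu$ have entry $-\operatorname{sgn}\nu_j$ when $j\in E_\nu$ and $|\nu_j|\ge1+5\theta$, and entry $0$ otherwise. For $x\in\Theta_k$, let $S_x=\{j:|x_j|>\theta\lambda\}$, so that $|S_x|\le k/\theta$.

Define $K_x$ as the set of $u\in\mathbb R^m$ for which $r=A^Tu/\lambda$ satisfies, for all $\nu\in\mathcal N$,

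$$\sum_{j=1}^n(|r_j|-1-\theta)_+^2\le\eta,\tag{13}$$

$$\sum_{j\in S_x\cup E_\nu}(|r_j|-\theta)_+^2\le\eta,\tag{14}$$

$$|\langle\phi_\nu,r\rangle|\le\sqrt\eta\,\|A\phi_\nu\|_2.\tag{15}$$

This is a closed symmetric convex neighborhood of $0$. Put $\Lambda(x)=\max\{1,\|y-Ax\|_{K_x}\}$.

*Step 2: the noise passes the tests.* Fix $w\in\Theta_k$ and let $r=A^Tz/\lambda$. Each $r_j$ has variance $1/(2L)$.

By (A), the left side of (13) has mean at most $ke^{-\theta^2L}$. By (11) and Markov's inequality, (13) fails with probability at most $1/(C\theta^4)$.

The sum in (14) has at most $6k/\theta$ terms, so its mean is at most $\eta/4$ by (A) and (11). By (5), its square root is a $\sqrt{7/(2\theta L)}$-Lipschitz function of $z$. Thus, for a given $\nu$, (14) fails with probability at most $e^{-\theta\eta L/28}$.

For a given $\nu$, (15) fails with probability at most $2e^{-\eta L}$.

By (11), a union bound over $\mathcal N$ gives $\mathbb P(z\notin K_w)\le\theta$ for large $C$. Fact (B) yields

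$$\mathbb E\Lambda(w)^2\le1+5\theta.\tag{16}$$

*Step 3: the distance between two candidates.* We claim that, for every $y$ and all $x,x'\in\Theta_k$,

$$\|x-x'\|_2^2\le2\kappa k\lambda^2\max\{\Lambda(x),\Lambda(x')\}^2,\tag{17}$$

where $\kappa=1+O(\theta)$ depends only on $\theta$. Put $a=1+11\theta$ and

$$M=\max\Big\{\Lambda(x),\ \Lambda(x'),\ \frac{\|x-x'\|_1}{2k\lambda(a+3\theta)}\Big\},$$

$$h=\frac{x-x'}{M\lambda},\qquad r=\frac{A^T(y-Ax)}{M\lambda},\qquad r'=\frac{A^T(y-Ax')}{M\lambda}.$$

Then $r$ and $r'$ satisfy (13)–(15) for $x$ and $x'$, respectively. Also $g:=r'-r=h+Hh$, and

$$\|h\|_1\le2k(a+3\theta)\le3k,\qquad\sum_j\min\{|h_j|,1\}\le2k.\tag{18}$$

Choose $\nu$ by (12), and write $E=E_\nu$ and $\phi=\phi_\nu$.

Let $Z$ be the set of indices at which a summand of (13) or (14), for $r$ or $r'$ and this $\nu$, exceeds $\theta^2$. Then $|Z|\le4\theta^2k\Delta$. By (13), $\|g_Z\|_2\le2(1+\theta)\sqrt{|Z|}+2\sqrt\eta$. Since $\|Hh\|_\infty\le3$, it follows that

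$$\|g_Z\|_1+\|h_Z\|_1+\|h_Z\|_2^2=O(\theta^2k\Delta).\tag{19}$$

For $j\in E\setminus Z$ we have $|g_j|\le4\theta$, and therefore

$$|h_j+\nu_j|\le5\theta.\tag{20}$$

In particular, $|h_j|\ge\theta$ there. Hence $|E|\le3k/\theta+|Z|<4k/\theta$, and $E$ was not truncated.

For $j\notin E\cup Z$ we consequently have $|(Hh)_j|\le7\theta$. If such a $j$ lies in $S_x\cup S_{x'}$, then one of $|r_j|,|r'_j|$ is at most $2\theta$ and the other is at most $1+2\theta$, so $|h_j|\le a$. Otherwise $|h_j|\le2\theta$.

Let $F=\operatorname{supp}(\phi)\setminus Z$ and $f=|F|$. The preceding bounds and (20) show that

$$\phi_jh_j\ge1\quad(j\in F),\qquad |h_j|\le a\quad(j\notin F\cup Z).\tag{21}$$

By (18), $f\le2k$ and

$$\|h_{F^c}\|_1\le a(2k-f)+\|h_Z\|_1.\tag{22}$$

Suppose that $\|h\|_1=2k(a+3\theta)$. For small $\theta$, (19) and (22) give $\|h_F\|_1-\theta f\ge af+3\theta k$. Apply Proposition 1 with $t=\theta$ and $s=\phi_F$. The terms $\mu af(2k-f)$ cancel, and we obtain

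$$\langle s,g\rangle\ge\theta\|As\|_2^2+3\theta k\Delta-2\|h_Z\|_1.$$

On the other hand, (5) gives $\|A\phi_Z\|_2^2\le2|Z|$. So (15) and (19) imply

$$\langle s,g\rangle\le2\sqrt\eta\big(\|As\|_2+\sqrt{2|Z|}\big)+\|g_Z\|_1\le\theta\|As\|_2^2+\frac\eta\theta+O(\theta^2k\Delta).$$

Together these give $3\theta k\Delta=O(\theta^2k\Delta)$, which is false for small $\theta$. Hence $\|h\|_1<2k(a+3\theta)$, which means that $M=\max\{\Lambda(x),\Lambda(x')\}$.

Finally, $2k\mu\le1+\mu\le1+\theta$, so $\|Hh\|_\infty\le\mu\|h\|_1\le1+O(\theta)$. Since $|g_j|\le4\theta$ on $F$, this and (21) give $|h_j|\le1+O(\theta)$ for all $j\notin Z$. By (18) and (19), $\|h\|_2^2\le2k(1+O(\theta))$. This proves (17).

*Step 4: the estimator.* Put $\rho(x)=\kappa k\lambda^2(2\Lambda(x)^2-1)$. Since $\Lambda\ge1$, inequality (17) implies the hypothesis of (C) on $\Theta_k$. Define

$$\widehat w=\arg\min_v\ \sup_{x\in\Theta_k}\big\{\|v-x\|_2^2-\rho(x)\big\}.$$

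The objective is strongly convex in $v$ and jointly lower semicontinuous in $(v,y)$. By (C), it is nonpositive somewhere. So the minimizer exists, is unique and measurable, and satisfies $\|\widehat w-w\|_2^2\le\rho(w)$. By (16),

$$\mathbb E\|\widehat w-w\|_2^2\le(1+O(\theta))k\lambda^2=(2+O(\theta))kL.$$

*Step 5: the lower bound.* This step is the usual reduction to a scalar problem, as in [11, 12]. Put $\tau=(1-\theta)\lambda$. Let $\mathcal W$ be the set of $k$-sparse vectors with entries in $\{0,\tau\}$. It is contained in every class in the two theorems.

Projecting an estimator onto the convex hull of $\mathcal W$ does not increase its loss on $\mathcal W$. We may therefore assume that $\widehat w\ge0$ and $\|\widehat w\|_2^2\le k\tau^2$.

Let the $w_j$ be independent, equal to $\tau$ with probability $p=(1-\theta)k/n$ and to $0$ otherwise. Revealing all coordinates except $w_j$ can only reduce its Bayes risk. Because $\|A_j\|_2=1$, the statistic $w_j+\langle A_j,z\rangle$ is then sufficient.

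When $w_j=\tau$ and $\langle A_j,z\rangle\le\theta\lambda/2$, the posterior probability of the value $\tau$ is at most

$$\frac p{1-p}e^{\tau\lambda/2}\le2e^{-\theta L}.$$

For large $L$, each coordinate thus has Bayes risk at least $(1-\theta)p\tau^2$.

Let $N$ be the number of nonzero entries of $w$. When $N>k$, the loss is at most $2N\tau^2$. The Cauchy–Schwarz and Chebyshev inequalities give $\mathbb E[N;N>k]\le\sqrt{2k}/\theta$. For large $k$, the maximum risk on $\mathcal W$ is therefore at least

$$(1-\theta)np\tau^2-\frac{2\sqrt{2k}}{\theta}\tau^2\ge(2-O(\theta))kL.$$

Taking $\theta$ small enough completes the proof. ∎

**Proof of Theorem 4.** For $|S|=k$, let $K_S$ be the set of $u\in\mathbb R^m$ such that

$$|\langle As,u\rangle|\le35\|As\|_2\sqrt{\lceil\|As\|_2^2\rceil\log(3n)}\quad\text{for all }s\in\mathcal S(S).$$

By Proposition 2,

$$\mathbb P(z\notin K_S)\le\sum_{q\ge1}2(3n)^{600q-612q}\le n^{-10}.$$

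Choose $(S',\widetilde w)$ to minimize $\|y-A\widetilde w\|_{K_{S'}}$ over sets $S'$ of size $k$ and vectors $\widetilde w$ supported in $S'$. This is a finite collection of linear programs; break ties measurably.

Fix $S\supset\operatorname{supp}w$ of size $k$. Put $\Lambda=\max\{1,\|z\|_{K_S}\}$ and $h=\widetilde w-w$. A sign vector $s$ supported in $S\cup S'$ belongs to both $\mathcal S(S)$ and $\mathcal S(S')$. Since $Ah=z-(y-A\widetilde w)$, minimality gives

$$|\langle As,Ah\rangle|\le70\Lambda\|As\|_2\sqrt{\lceil\|As\|_2^2\rceil\log(3n)}.\tag{23}$$

Assume $h\ne0$. Apply Proposition 1 with $t=\|h\|_1/(4k)$ and $F=\{j:|h_j|\ge t\}$. Here $1\le f\le2k$, $\|h_{F^c}\|_1\le t(2k-f)$ and $\|h_F\|_1-tf\ge2kt$. Thus

$$\langle As,Ah\rangle\ge t\|As\|_2^2.$$

By (5) and concavity in $f$, we have $\|As\|_2^2\ge f(1-(f-1)\mu)\ge\min\{1,2k\Delta\}$. Inequality (23) now gives

$$t\le70\Lambda\sqrt{2\Big(1+\frac1{k\Delta}\Big)\log(3n)}.$$

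Using (23) again with $s=e_j$, for $j\in S\cup S'$, we obtain

$$|h_j|\le|(Gh)_j|+\mu\|h\|_1\le70\Lambda\sqrt{\log(3n)}+4t\le\Lambda\beta.$$

Define $\widehat w_j=\operatorname{sgn}(\widetilde w_j)(|\widetilde w_j|-\beta)_+$. When $\Lambda=1$, this number lies between $0$ and $w_j$ and within $2\beta$ of $w_j$, which proves (10). In all cases $\|\widehat w-w\|_2^2\le8k\beta^2\Lambda^2$, and (B) gives the bound in expectation. ∎

**Proof of Theorem 5.** Choose $N=\lfloor n/k\rfloor$ disjoint blocks of $k$ indices. For $i\ne j$, set $G_{ij}=-\mu$ if $i,j$ lie in the same block and $G_{ij}=\mu$ otherwise. Set $G_{ii}=1$.

Let $J$ denote an all-ones matrix. Then $G-\mu J$ is block diagonal. Its blocks are $(1+\mu)I_k-2\mu J$, with least eigenvalue $\Delta$, and the scalars $1-\mu$ for any remaining indices. So $G$ is positive definite, and $A=G^{1/2}$ satisfies (2).

Consider the $N$ signals $\tau\mathbf 1_B$, one for each block $B$, where $k\tau^2\Delta=\frac14\log N$. Any two are at squared distance $2k\tau^2$. Their observations have Kullback–Leibler divergence $k\tau^2\Delta$. Since $N\ge4$, Fano's inequality shows that every test errs with average probability at least $1/4$. The average risk is therefore at least

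$$\frac{k\tau^2}{8}=\frac{\log N}{32\Delta}.$$

For $A=I$, apply this argument with sparsity $1$ and $\mu=0$, independently in $k$ groups of $N$ coordinates. This gives risk at least $k(\log N)/32$. Take whichever matrix gives the larger bound, and use $\log N\ge\frac12\log(n/k)$. ∎

**Proof of Theorem 6.** Let $S=\{1,\dots,k\}$ and $U=S^c$. Define $G$ as in the previous proof, with $S$ as its only block. Put $A=G^{1/2}$ and $w=\tau\mathbf 1_S$, where $\tau=8\sqrt{\log n}/\Delta$.

For a vector $x$, write $\alpha(x)=\sum_{i\in S}x_i$ and $\omega(x)=\mu\sum_jx_j$. Then

$$(Gx)_i=(1+\mu)x_i-2\mu\alpha(x)+\omega(x)\quad(i\in S),\qquad (Gx)_j=(1-\mu)x_j+\omega(x)\quad(j\in U).\tag{24}$$

The average of $Gx$ over $S$ is $\Delta\alpha(x)/k+\omega(x)$.

Let $\xi=A^Tz$, let $\bar\xi$ be its average over $S$, and put $t=\frac12\sqrt{\log n}$. We can represent $\xi$ as a common Gaussian shift plus $\zeta\sim N(0,G-\mu J)$. The average of $\zeta$ over $S$ has variance at most $1$. The $\zeta_j$ with $j\in U$ are independent and have variance $1-\mu\ge2/3$. Each exceeds $1.2t$ with probability at least $n^{-0.27-o(1)}$. Hence, with probability tending to $1$ uniformly in $k$ and $\mu$,

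$$\|\xi\|_\infty\le2\sqrt{\log n},\qquad\#\{j\in U:\xi_j-\bar\xi\ge t\}\ge\sqrt n.\tag{25}$$

Assume (25), and let $\widehat w$ solve either program. Put $h=\widehat w-w$ and $r=A^T(y-A\widehat w)=\xi-Gh$. If $\widehat w_i\le\tau/2$ throughout $S$, the asserted bound is immediate. Otherwise choose $i_0\in S$ with $\widehat w_{i_0}>\tau/2$. By (24) and (25),

$$r_i>r_{i_0}\quad\text{for all }i\in Z:=\{i\in S:\widehat w_i\le0\}.\tag{26}$$

We claim that $r_i=\|r\|_\infty$ for every $i\in S$.

For $(P_1)$, the optimality conditions give $r_i=\|r\|_\infty$ whenever $\widehat w_i>0$. This includes the case $\varepsilon=0$, where $r=0$. So (26) forces $Z=\varnothing$, and the claim follows.

For $(P_2)$, first consider a minimizer that is positive on $S$. Fix $i\in S$ and let $v=G^{-1}e_i$. Solving (24) gives $\alpha(v)>0$ and

$$\|v_U\|_1=\frac{|U|\mu}{1-\mu+|U|\mu}\,\alpha(v)<\alpha(v).$$

Subtracting a small positive multiple of $v$ thus reduces the $\ell_1$ norm. It increases $r_i$ and leaves the other entries of $r$ unchanged. Minimality forces $r_i=\varepsilon$.

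Now suppose that $Z\ne\varnothing$. Add to $\widehat w$ a small positive multiple of $d=\sum_{i\in Z}(e_i-e_{i_0})$. Since $Gd=(1+\mu)d$, inequality (26) shows that the new point is feasible and still has $r_{i_0}<\varepsilon$. If $\widehat w_i<0$ for some $i\in Z$, its $\ell_1$ norm is smaller. Otherwise it is a minimizer that is positive on $S$. Both cases are impossible, and the claim is proved.

Each $r_j$ with $j\in U$ is therefore at most the average of $r$ over $S$. By (24),

$$(1-\mu)h_j\ge\xi_j-\bar\xi+\Delta\alpha(h)/k.$$

If $\Delta|\alpha(h)|/k\ge t/2$, then $\|h\|_2^2\ge\alpha(h)^2/k\ge kt^2/(4\Delta^2)$. Otherwise (25) gives $h_j\ge t/2$ for at least $\sqrt n\ge k/\Delta^2$ indices, and the same bound follows. ∎

## References

[1] E. Candès and T. Tao, "The Dantzig selector: statistical estimation when p is much larger than n," *The Annals of Statistics*, vol. 35, pp. 2313–2351, 2007.

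[2] D. L. Donoho and X. Huo, "Uncertainty principles and ideal atomic decomposition," *IEEE Transactions on Information Theory*, vol. 47, pp. 2845–2862, 2001.

[3] R. Gribonval and M. Nielsen, "Sparse representations in unions of bases," *IEEE Transactions on Information Theory*, vol. 49, pp. 3320–3325, 2003.

[4] J.-J. Fuchs, "On sparse representations in arbitrary redundant bases," *IEEE Transactions on Information Theory*, vol. 50, pp. 1341–1344, 2004.

[5] D. L. Donoho, M. Elad, and V. N. Temlyakov, "Stable recovery of sparse overcomplete representations in the presence of noise," *IEEE Transactions on Information Theory*, vol. 52, pp. 6–18, 2006.

[6] T. T. Cai, L. Wang, and G. Xu, "Stable recovery of sparse signals and an oracle inequality," *IEEE Transactions on Information Theory*, vol. 56, pp. 3516–3522, 2010.

[7] P. Li and W. Chen, "Signal recovery under mutual incoherence property and oracle inequalities," arXiv:1806.10799.

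[8] S. Wang and L. Su, "Recovery of high-dimensional sparse signals via ℓ₁-minimization," *Journal of Applied Mathematics*, 2013.

[9] G. Raskutti, M. J. Wainwright, and B. Yu, "Minimax rates of estimation for high-dimensional linear regression over ℓ_q-balls," arXiv:0910.2042.

[10] N. Verzelen, "Minimax risks for sparse regressions: ultra-high-dimensional phenomenons," arXiv:1008.0526.

[11] D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern, "Maximum entropy and the nearly black object," *Journal of the Royal Statistical Society B*, vol. 54, pp. 41–81, 1992.

[12] D. L. Donoho and I. M. Johnstone, "Minimax risk over ℓ_p-balls for ℓ_q-error," *Probability Theory and Related Fields*, vol. 99, pp. 277–303, 1994.

[13] W. Su and E. Candès, "SLOPE is adaptive to unknown sparsity and asymptotically minimax," *The Annals of Statistics*, vol. 44, pp. 1038–1068, 2016.

[14] M. Ndaoud, "Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach," preprint, 2020.

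[15] S. Kotekal and C. Gao, "Sparsity meets correlation in Gaussian sequence model," preprint, 2023.

[16] C. Borell, "Convex measures on locally convex spaces," *Arkiv för Matematik*, vol. 12, pp. 239–252, 1974.

[17] L. Birgé, "Model selection via testing: an alternative to (penalized) maximum likelihood estimators," *Annales de l'Institut Henri Poincaré B*, vol. 42, pp. 273–325, 2006.

[18] Y. C. Eldar, A. Beck, and M. Teboulle, "A minimax Chebyshev estimator for bounded error estimation," *IEEE Transactions on Signal Processing*, vol. 56, pp. 1388–1397, 2008.

[19] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
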